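# How many adjustment sets does a skeleton need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the skeleton of a causal directed acyclic graph (DAG) is known, there may be no adjustment set that is valid for every orientation, and one has to work with a list of candidates. We determine, for every skeleton, a shortest list that is guaranteed to contain a valid set. Its length $\tau$ is the number of different connected components of the outcome that can be obtained by deleting the treatment and some of its neighbours. Methods other than adjustment cannot shorten the list: we construct a single positive categorical distribution, from which the skeleton can be recovered, that is compatible with $\tau$ different causal effects. Even under faithfulness, $\tau$ reported values suffice for uniform accuracy at the parametric rate, while $\tau-1$ do not suffice for uniform consistency. In linear Gaussian models, the length needed for the parametric rate is polynomially related to $\tau$. Finally, some set in the list is valid in at least a fraction $1/\tau$ of any sample of DAGs, and it is NP-hard to improve on this fraction.

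## 1 Introduction

An analyst may know which variables are directly related without knowing the directions of the relations. A set of covariates that removes confounding under one orientation may then contain a mediator under another. Our goal is to find the smallest number of adjustment sets that must be considered so that one of them is valid, whichever orientation is true. We also ask whether data can reduce this number.

Consider a path $a_1-a_2-\dots-a_d-y$ ending at the outcome $y$, with the treatment $x$ adjacent to all of its nodes. If $x$ precedes $y$, there are $2^d$ possible parent sets of $x$. We will see that one of the $d+1$ sets
$$\emptyset,\ \{a_1\},\ \{a_1,a_2\},\ \{a_2,a_3\},\ \dots,\ \{a_{d-1},a_d\}$$
is always valid, and that no $d$ sets have this property.

**Related work when the DAG or its equivalence class is known.** Valid sets have a complete graphical characterization (Shpitser et al., 2010; Perković et al., 2018). They can be enumerated (van der Zander et al., 2019), and one of them is optimal in variance (Henckel et al., 2022). Given a Markov equivalence class, Maathuis et al. (2009) report one effect for each possible parent set of the treatment.

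The closest result to ours is that of Guo and Perković (2021). They give a minimal enumeration of the possible effects within one equivalence class, and separate each pair of effects by a suitable distribution. The orientations of a skeleton form many equivalence classes, and the skeleton can need exponentially more sets than any one class (Example 2.1).

**Related work when the equivalence class is unknown.** Our question comes from Hu and van der Pas (2025). They fix the skeleton, sample topological orderings, and test a limited number of subsets of optimal adjustment sets. They do not determine how many candidates are needed.

Teh et al. (2025) give a sufficient condition for several equivalence classes to yield the same effect. Robins et al. (2003) show that faithfulness does not ensure uniformly consistent estimation by a single number. For a known skeleton, Zhao (2026) takes a union of confidence intervals over all parent sets, and bounds the length of honest intervals near a weak edge.

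**Our contribution.** We define a number $\tau$ from the skeleton and prove the following.

1. The shortest list has exactly $\tau$ sets (Theorem 3.5), and it can be generated with polynomial delay.
2. One distribution can leave $\tau$ effects unresolved. Their values can be prescribed freely, apart from one forced zero when $x$ and $y$ are not adjacent (Theorem 3.3).
3. It is easy to find a set that is valid in a fraction $1/\tau$ of a sample of DAGs. Reaching $1/\tau+\varepsilon$ is NP-hard, even if some set is valid in the whole sample (Theorem 4.2).
4. For categorical variables, the impossibility result of Robins et al. persists for lists of $\tau-1$ estimates and ends at $\tau$. For linear Gaussian models, the shortest list attaining the parametric rate has length between $\tau^{1/14}$ and $\tau$ (Theorem 4.3).

**Assumptions.** As in Hu and van der Pas (2025), there is one treatment and one outcome, the treatment precedes the outcome, and no variable is hidden. The skeleton is arbitrary.

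The main difficulty is the second statement. Information has to travel from $x$ to $y$, but dependence along a path usually reveals where the colliders are. We hide the information in a random flow whose edge values cancel when they are summed. This cancellation is the idea behind the dining cryptographers protocol of Chaum (1988).

## 2 Preliminaries

### 2.1 Definitions

Let $K=(V,E)$ be a simple undirected graph with $n$ nodes, including $x\ne y$. An acyclic orientation $G$ of $K$ is *admissible* if it has a topological ordering in which $x$ precedes $y$. Every node is its own descendant.

A path from $x$ to $y$ is *causal* if it is directed towards $y$. Let $\operatorname{cn}(G)$ consist of the nodes other than $x$ on causal paths, and let $\operatorname{forb}(G)=\operatorname{de}(\operatorname{cn}(G))\cup\{x\}$. A path is *blocked* by $A$ if it has a non-collider in $A$, or a collider with no descendant in $A$.

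**Definition 2.1.** A set $A\subseteq V\setminus\{x,y\}$ is *valid* in $G$ if it is disjoint from $\operatorname{forb}(G)$ and blocks every non-causal path from $x$ to $y$. A list of sets is *complete* if it contains a valid set for every admissible DAG.

Let $H$ be the connected component of $y$ in $K-x$. Let $N$ be the set of neighbours of $x$ in $H$, which contains $y$ when $x$ and $y$ are adjacent. Write $N\setminus\{y\}=\{a_1,\dots,a_d\}$.

**Definition 2.2.** For $S\subseteq N\setminus\{y\}$, let $C(S)$ be the node set of the component of $y$ in $H-S$. The sets $C(S)$ are the *cells* of $K$, and $\tau=\tau(K)$ is the number of distinct cells. For an admissible DAG, put
$$\operatorname{cell}(G)=C(\operatorname{pa}_G(x)\cap N).$$

The *boundary* $\partial C$ of a cell consists of the nodes of $H$ outside $C$ that have a neighbour in $C$. It follows from the definition that
$$\partial C(S)\subseteq S,\qquad C=C(\partial C)=C(N\setminus C).$$
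In particular, either of $\partial C$ and $C\cap N$ determines $C$.

### 2.2 Probabilistic set-up

Given a distribution on admissible DAGs, such as a posterior, let $P_A$ be the probability that $A$ is valid.

For categorical variables $(X_v)_{v\in V}$, we take $X_y\in\{0,1\}$ and fix two treatment levels $t_0,t_1$. If a strictly positive distribution $p$ is Markov to $G$, the causal effect is
$$\theta(G,p)=\mathbb E[X_y\mid \operatorname{do}(X_x=t_1)]-\mathbb E[X_y\mid \operatorname{do}(X_x=t_0)].$$
We use the soundness of the adjustment criterion (Shpitser et al., 2010; Perković et al., 2018): if $A$ is valid in $G$, then
$$\theta(G,p)=\mathbb E\big[\mathbb E[X_y\mid X_x=t_1,X_A]-\mathbb E[X_y\mid X_x=t_0,X_A]\big].\tag{1}$$
The effects compatible with $K$ and $p$ form the set
$$\Theta(p)=\{\theta(G,p): G\text{ is admissible and }p\text{ is Markov to }G\}.$$

Following Ramsey et al. (2006), $p$ is *adjacency-faithful* if any two adjacent variables are dependent given every set of other variables. If such a $p$ is Markov to an orientation of $K$, its conditional independences determine $K$.

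### 2.3 Why not equivalence classes or optimal sets?

**Example 2.1.** Let the edges be $xy$ and $xa_i,a_iy$ for $i\le d$. Then $\tau=2^d$. Within one equivalence class, the admissible DAGs give $x$ at most $d+1$ parent sets, since a parent set of size at least two is fixed by the v-structures.

Hu and van der Pas take their candidates from subsets of the optimal sets $\operatorname{O}(G)=\operatorname{pa}(\operatorname{cn}(G))\setminus\operatorname{forb}(G)$. This restriction can make a complete list exponentially longer.

**Example 2.2.** Let the edges be $xy$, $xa$, and $ab_i,b_iy$ for $i\le k$. Here $\tau=2$, and Proposition 3.1 will show that the list $\emptyset,\{a\}$ is complete.

No optimal set contains $a$. Indeed, $a$ would have to be a parent of some $b_i\in\operatorname{cn}(G)$, and every causal path through $b_i$ contains $a$.

For $I\subseteq\{b_1,\dots,b_k\}$, orient $a\to x\to y$ and all $a\to b_i$. Orient $b_i\to y$ for $b_i\in I$ and $y\to b_i$ otherwise. The only valid set avoiding $a$ is $I$. Thus a complete list of subsets of optimal sets has at least $2^k$ members, although $\{a\}$ is valid in all these DAGs.

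## 3 Adjustment sets when only the skeleton is known

### 3.1 One set for each cell

For a cell $C$, let $A_C$ consist of $\partial C$ and all neighbours of $\partial C$ outside $C\cup\{x\}$.

**Proposition 3.1.** *Let $G$ be admissible and let $C=\operatorname{cell}(G)$. Every set $A$ with $A_C\subseteq A\subseteq V\setminus(C\cup\{x\})$ is valid in $G$.*

*Proof.* The nodes of $\partial C$ are parents of $x$, and those of $C\cap N$ are children of $x$. A directed path starting in $C\cap N$ can leave $C$ only through $\partial C\cup\{x\}$, which would create a directed cycle. Hence
$$\operatorname{de}(C\cap N)\subseteq C.\tag{2}$$
A causal path contains no parent of $x$, so its second node belongs to $C\cap N$. By (2), $\operatorname{forb}(G)\subseteq C\cup\{x\}$, and this set is disjoint from $A$.

Let $x,v_1,\dots,v_k=y$ be a non-causal path. There are three cases.

If $v_1\in C$, the path starts with $x\to v_1$ and must have a collider. Its first collider is a descendant of $v_1$, so by (2) it has no descendant in $A$.

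If $v_1\in\partial C$, then $v_1\to x$, so $v_1$ is a non-collider in $A$.

Otherwise, let $v_j$ be the first node in $C\cup\partial C$. Then $j\ge2$, $v_j\in\partial C$ and $v_{j-1}\in A_C$. Two consecutive nodes cannot both be colliders, so one of these two blocks the path. ∎

### 3.2 One distribution for all cells

Call an admissible DAG *draining* if every node of $H-y$ has a child in $H$. Since the DAG induced on $H$ has a sink, that sink must be $y$. Thus all neighbours of $y$ are its parents.

**Lemma 3.2.** *For every cell $C$ there is a draining DAG $G_C$ with $\operatorname{pa}(x)\cap N=N\setminus C$, and hence with $\operatorname{cell}(G_C)=C$.*

*Proof.* First list the nodes other than $x$ that lie outside $H$. Next list the nodes of $H-C$ by decreasing distance from $y$ in $H$. Then list $x$. Finally list $C$ by decreasing distance from $y$ in $H[C]$. Orient all edges according to this ordering. Every node of $H-y$ precedes the next node on a corresponding shortest path to $y$. ∎

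At most one cell is disjoint from $N$, and none is if $x$ and $y$ are adjacent. A DAG with this cell has no causal path, so its effect is zero. This is the only constraint on the effects.

**Theorem 3.3.** *Assign a number $\theta_C\in(-1,1)$ to every cell, with $\theta_C=0$ if $C\cap N=\emptyset$. There are finite state spaces with a binary outcome, two treatment levels, and a strictly positive distribution $p$ such that:*

1. *$p$ is Markov to every draining DAG;*
2. *$p$ is adjacency-faithful;*
3. *$\theta(G_C,p)=\theta_C$ for every cell $C$.*

*Proof.* Let $F$ be the field with $q=2^r$ elements. Let $\Gamma=F^N$, and let $\iota_a:F\to\Gamma$ be the inclusion in coordinate $a$. Fix $0<\rho<1$. Let $\mu$ and $\nu$ be the laws on $F$ and $\Gamma$ that return zero with probability $1-\rho$ and a uniform element otherwise. We choose $q$ and $\rho$ below.

*The distribution.* For $v\ne y$, the variable $X_v$ consists of:

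- a sign $\omega_v\in\{-1,1\}$;
- a label $z_{vu}\in F$ for each edge $vu$ of $K$;
- a flow $f_{vu}\in\Gamma$ for each edge $vu$ of $H$.

Define
$$D_v=\sum_{u:\,vu\in E(H)}f_{vu}+\iota_v(z_{vx})\quad(v\in H-y),\qquad
W=\sum_{u:\,uy\in E(H)}f_{uy}+\iota_y(z_{xy}),$$
where the term with $\iota_v$ or $\iota_y$ is omitted if that node is not in $N$. Give the variables other than $X_y$ a probability mass function proportional to
$$\prod_{uv\in E(K-y)}\mu(z_{uv}+z_{vu})\prod_{uv\in E(H-y)}\nu(f_{uv}+f_{vu})\prod_{v\in H-y}\nu(D_v).\tag{3}$$
Given these variables, let $X_y=1$ with probability
$$h(W)+\beta\sum_{u:\,uy\in E}\omega_u.\tag{4}$$
The function $h:\Gamma\to(0,1)$ is chosen below. We then take $\beta>0$ small enough that (4) lies in $(0,1)$. The resulting distribution $p$ is strictly positive.

*The Markov property.* Fix a draining DAG. In topological order, generate each $X_v$ with $v\ne y$ as follows.

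(a) For each parent $u$, set $z_{vu}$ equal to $z_{uv}$ plus fresh noise with law $\mu$. If $uv\in E(H)$, also set $f_{vu}$ equal to $f_{uv}$ plus fresh noise with law $\nu$.

(b) Draw the sign and the labels on outgoing edges independently and uniformly.

(c) If $v\in H$, draw a fresh noise term with law $\nu$. Choose the flows on outgoing edges uniformly, subject to $D_v$ being equal to this term.

In step (c), $v$ has $k\ge1$ outgoing edges in $H$. There are therefore exactly $|\Gamma|^{k-1}$ choices, whatever the earlier values are. The conditional mass function of $X_v$ is thus a constant times the factors of (3) belonging to its incoming edges, times $\nu(D_v)$ if $v\in H$.

Multiplying over $v$ uses every factor of (3) once. Finally, (4) depends only on the parents of $y$. This proves statement 1.

*Adjacency-faithfulness.* Let $uv$ be an edge of $K-y$, and let $Z\subseteq V\setminus\{u,v\}$. One of the two labels on this edge, say $z_{uv}$, occurs in (3) and (4) only through $\mu(z_{uv}+z_{vu})$. If the edge contains $x$, this is the label held by $x$.

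Given $X_v$ and $X_Z$, this label has law $\mu(\cdot+z_{vu})$. Since $p$ is positive and the translates of $\mu$ are distinct, $X_u$ and $X_v$ are dependent given $X_Z$.

For an edge $uy$, the sign $\omega_u$ is uniform and independent of every other coordinate outside $X_y$. Hence $\operatorname{Cov}(\omega_u,X_y\mid X_Z)=\beta$ for every $Z\subseteq V\setminus\{u,y\}$. This proves statement 2.

*The effects.* Summing the definitions of the $D_v$ in characteristic two gives
$$W=\sum_{a\in N\setminus\{y\}}\iota_a(z_{ax})+\iota_y(z_{xy})+\zeta,\tag{5}$$
where
$$\zeta=\sum_{v\in H-y}D_v+\sum_{uv\in E(H-y)}(f_{uv}+f_{vu})$$
is the sum of all the noise terms with law $\nu$.

For $i\in\{0,1\}\subseteq F$, let $t_i$ be the state of $X_x$ with sign $1$ and all labels equal to $i$. For every cell $C$ meeting $N$, define
$$U_{C,i}=\{w\in\Gamma:\ w_a=i\text{ for }a\in C\cap N,\quad w_a\notin\{0,1\}\text{ for }a\in N\setminus C\}.$$
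These sets are pairwise disjoint, because $C\cap N$ is nonempty and determines $C$.

Apply $\operatorname{do}(X_x=t_i)$ in $G_C$. Steps (a)–(c) are unchanged at the other nodes. A node $a\in N\setminus C$ is a parent of $x$, so $z_{ax}$ is uniform. A node $a\in (C\cap N)\setminus\{y\}$ is a child of $x$, so $z_{ax}$ is $i$ plus noise. There are at most $n+2|E|$ noise terms. By (5) and a union bound,
$$\Pr(W\in U_{C,i})\ge1-\alpha,\qquad \alpha=\rho(n+2|E|)+2d/q.$$
Choose $\rho$ and $q$ so that $\max_C|\theta_C|<1-2\alpha$.

Let $\Pi$ be the square matrix whose entry in row $(C,i)$ and column $(C',i')$ is the probability of $W\in U_{C',i'}$ under this intervention. It does not depend on $h$ or $\beta$. Its row sums are at most one, and its diagonal entries are at least $1-\alpha$. Hence $\|\Pi-I\|_\infty\le2\alpha<1$, and the system
$$(\Pi c)_{C,1}=\theta_C/2,\qquad(\Pi c)_{C,0}=-\theta_C/2$$
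has a solution with
$$\|c\|_\infty\le\frac{\max_C|\theta_C|}{2(1-2\alpha)}<\frac12.$$

Set $h=\frac12+c_{C,i}$ on $U_{C,i}$ and $h=\frac12$ elsewhere. The two interventional means of $h(W)$ in $G_C$ differ by $\theta_C$, while the sign term in (4) has the same mean under both interventions. The cell disjoint from $N$, if there is one, has effect zero. This proves statement 3. ∎

**Corollary 3.4.** *Every positive distribution satisfies $|\Theta(p)|\le\tau$, and equality is attained on every skeleton by an adjacency-faithful distribution. If $x$ and $y$ are adjacent, every nonempty subset of $(-1,1)$ with at most $\tau$ elements occurs as $\Theta(p)$.*

*Proof.* By Proposition 3.1 and (1), $\theta(G,p)$ depends on $G$ only through its cell. The distribution of Theorem 3.3 therefore has $\Theta(p)=\{\theta_C:C\text{ is a cell}\}$. ∎

**Remark.** Suppose that $x$ and $y$ are adjacent and $1\le\ell<\tau$. Then $\Theta(p)$ can consist of $\ell+1$ points with spacing arbitrarily close to $2/\ell$. Any rule that converts the exact distribution into $\ell$ guesses therefore has worst-case error at least $1/\ell$. A fixed grid of $\ell$ guesses attains this error without using the distribution at all.

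### 3.3 The shortest complete list

**Theorem 3.5.** *The sets $A_C$ form a complete list, and every complete list has at least $\tau$ members. For every distribution on admissible DAGs,*
$$\sum_C P_{A_C}\ge1,\qquad\text{so that}\qquad\max_C P_{A_C}\ge1/\tau.$$
*For the uniform distribution on the DAGs $G_C$, every set $A$ has $P_A\le1/\tau$.*

*Proof.* Completeness and the displayed inequalities follow from Proposition 3.1. Apply Theorem 3.3 with pairwise distinct values $\theta_C$. If a set were valid in both $G_C$ and $G_{C'}$, then (1) would give $\theta_C=\theta_{C'}$. Each set is therefore valid in at most one of these $\tau$ DAGs, which proves the remaining statements. ∎

## 4 Algorithmic considerations

### 4.1 Algorithm

Like the procedure of Guo and Perković (2021), the following algorithm branches on edges at the treatment. It is started with $I=S=\emptyset$.

> **Algorithm 1: List$(I,S)$**
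>
> 1. Compute $C=C(N\setminus(I\cup\{y\}))$.
> 2. If $\partial C\subseteq S$, output $A_C$ and return.
> 3. Choose $a\in\partial C\setminus S$. Call List$(I\cup\{a\},S)$ and List$(I,S\cup\{a\})$.

**Proposition 4.1.** *Algorithm 1 outputs $A_C$ once for every cell, with delay $O((d+1)(n+|E|))$.*

*Proof.* Associate with each call the cells that contain $I$ and avoid $S$. By induction, the cell $C$ computed in step 1 is one of them, and it is contained in all the others. If $\partial C\subseteq S$, connectedness shows that it is the only one. Otherwise, the two recursive calls partition these cells. The recursion has depth at most $d$, and each call takes linear time. ∎

Given a sample of DAGs, we can compute each of their cells in linear time and return $A_C$ for the most frequent cell. This set is valid in at least a fraction $1/\tau$ of the sample, and no validity test is needed.

### 4.2 Complexity of improving the guarantee

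**Theorem 4.2.** *Fix an integer $k\ge2$ and $\varepsilon>0$. Given a skeleton with $\tau=k$ and a sequence of admissible DAGs, it is NP-hard to distinguish between the following cases:*

1. *some set is valid in all the DAGs;*
2. *every set is valid in at most a fraction $1/k+\varepsilon$ of them.*

*The length of the sequence can be taken to depend only on $k$ and $\varepsilon$.*

*Proof.* Satisfiability of CNF formulas is NP-complete when each variable occurs at most three times (Tovey, 1984). Call two occurrences of a variable a *conflict* if they have opposite signs. The formula is satisfiable exactly when some set of occurrences meets every clause and contains no conflict. Call such a set a *solution*.

Put the clauses, viewed as sets of occurrences, in class 1. Each variable has at most two conflicts; put at most one in class 2 and at most one in class 3. The sets within each class are pairwise disjoint.

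*The skeleton.* Let $d=k-1$, and fix an integer $M\ge\max(3,2/\varepsilon)$. Join $x$ to nodes $a_1,\dots,a_d,a_{d+1}=y$. For $1\le j\le d$, build *level* $j$ as follows.

- Add a node $o_j$ adjacent to $a_j$ and $a_{j+1}$.
- For each triple $i_1<i_2<i_3$ in $\{1,\dots,M\}$, add a fresh copy of the occurrences as nodes.
- For each set $\{w_1,\dots,w_s\}$ of class $c$ in that copy, add a path
$$a_j-u_0-w_1-u_1-\dots-w_s-u_s-a_{j+1}.$$
We say that $i_c$ *owns* this path. The nodes $u_0,\dots,u_s$ are new and are called *spacers*.
- Join all spacers of the level to $o_j$.

Paths in one level with the same owner are internally disjoint. The cell $C(S)$ is determined by the largest index in $S$, so $\tau=d+1=k$.

*The DAGs.* For $0\le j\le d$ and $1\le i\le M$, define $G_{j,i}$ as follows. Orient $a_l\to x$ for $l\le j$ and $x\to a_l$ for $l>j$. In each level $l\ne j$, orient $a_l\to o_l\to a_{l+1}$ and make all spacers sinks.

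If $j\ge1$, orient $a_j\to o_j\leftarrow a_{j+1}$, and call the paths of level $j$ owned by $i$ *active*. Direct each active clause path from $a_j$ to $a_{j+1}$. Orient each active conflict path as
$$a_j\to u_0\to w_1\leftarrow u_1\to w_2\leftarrow u_2\to a_{j+1}.$$
Spacers on active paths point into $o_j$, and all other spacers are sinks.

After deleting the sink spacers and then $o_j$, one can order the remaining nodes level by level, placing $x$ just before $a_{j+1}$. Thus $G_{j,i}$ is admissible.

In $G_{j,i}$, no occurrence node is a descendant of $x$. The nodes $a_l$ and $o_l$ with $l>j$ are forbidden. So are the sink spacers of level $j$, which are descendants of $a_{j+1}$.

*A satisfiable formula.* Let $A$ be the union of the copies of a solution. It contains no descendant of $x$. Hence it contains no forbidden node, and it blocks each non-causal path starting out of $x$ at its first collider.

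A path starting into $x$ must cross level $j$. If it uses a sink spacer, it is blocked there. If it uses $o_j$ but no sink spacer, it is blocked at the collider $o_j$.

In the remaining case it follows an active path. A clause path has a non-collider in $A$. A conflict path has a collider outside $A$, whose only other descendants are sink spacers. Thus $A$ is valid in every $G_{j,i}$.

*An unsatisfiable formula.* Let $A$ be any set. Let $j^*$ be the largest index with $a_{j^*}\in A$, or zero if there is none. For $j<j^*$, the set $A$ contains a forbidden node of every $G_{j,i}$.

Suppose that $j>j^*$ and that $A$ is valid for three indices $i_1<i_2<i_3$. Every spacer of level $j$ is forbidden in at least one of these three DAGs. So $A$ contains no such spacer. It also contains neither $a_j$ nor any $a_l$ or $o_l$ with $l>j$.

Extend any active path by $x\leftarrow a_j$ and by $a_{j+1}\to o_{j+1}\to\dots\to y$. The result is non-causal and must be blocked. In the copy belonging to $(i_1,i_2,i_3)$, the set $A$ therefore meets every clause and contains no conflict. This is a solution, which is a contradiction.

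Hence $A$ is valid in at most $M+2d$ of the $kM$ DAGs, counted with repetition. This fraction is at most $1/k+\varepsilon$. ∎

### 4.3 Consistency and rates

We now assume faithfulness and let a procedure report $\ell$ numbers from $m$ independent observations. For a class of pairs $(G,p)$, define
$$R_m(\ell)=\inf_{\hat\theta_1,\dots,\hat\theta_\ell}\ \sup_{(G,p)}\ \mathbb E_p\min_{j\le\ell}|\hat\theta_j-\theta(G,p)|.$$
The infimum is over all procedures, whether or not they use adjustment. We consider two kinds of class. In both, $G$ ranges over the admissible DAGs, and $p$ is Markov and faithful to $G$.

- A *categorical class* fixes the state spaces, the treatment levels and $\eta>0$. Every joint state must have probability greater than $\eta$.
- The *Gaussian class* consists of linear models with coefficients in $[-1,1]$ and independent centred Gaussian errors with variances in $[1/2,2]$. Here $\theta$ is the effect of a unit change in $X_x$.

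For a spanning tree $T$ of $H$, let $K_T$ be obtained from $K$ by deleting the edges of $H$ outside $T$. Put $\sigma=\max_T\tau(K_T)$. If $H$ is a tree, then $\sigma=\tau$. Proposition A.1 shows that $\sigma\ge\tau^{1/14}$ on every skeleton.

**Theorem 4.3.** *Fix a skeleton with $\tau\ge2$.*

1. *In every categorical class and in the Gaussian class, $R_m(\tau)=O(m^{-1/2})$.*
2. *In some categorical class, $\inf_m R_m(\tau-1)>0$.*
3. *In some categorical class with a binary treatment, $R_m(\tau-1)\ge c\,m^{-1/4}$ for a constant $c>0$.*
4. *In the Gaussian class, $\sqrt m\,R_m(\ell)\to\infty$ for every $1\le\ell<\sigma$.*

Statements 3 and 4 use weak edges. The idea that DAG models with the same skeleton agree to first order near independence appears in Evans (2020). We need this agreement for many DAGs at once, while their effects stay apart. We begin with a standard testing bound.

**Lemma 4.4.** *Suppose that $(G_j,p_j)$, $1\le j\le k$, satisfy the requirements of the class except possibly faithfulness. Suppose that their effects are pairwise at least $\Delta$ apart, and that $m\operatorname{KL}(p_j\|p_1)\le1/(2k^2)$ for every $j$. Then $R_m(k-1)\ge\Delta/(4k)$.*

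*Proof.* Any $k-1$ numbers miss one of the effects by at least $\Delta/2$. So there is an index $j$ whose effect is missed by this amount with probability at least $1/k$ under $p_1^{\otimes m}$. By Pinsker's inequality, this probability is at least $1/(2k)$ under $p_j^{\otimes m}$.

For a fixed DAG, the unfaithful parameters have Lebesgue measure zero in both models (Meek, 1995; Spirtes et al., 2000). We can therefore approximate $p_j$ by faithful members of the class. For fixed $m$, the effects converge and the sample laws converge in total variation, which gives the bound. ∎

*Proof of Theorem 4.3.*

*Statement 1.* Estimate the effect by adjusting for each $A_C$. One of these sets is valid.

In a categorical class, (1) is bounded and Lipschitz on the distributions whose probabilities are all at least $\eta/2$. Use the empirical distribution when it satisfies this condition, and report zero otherwise. Its expected error is $O(m^{-1/2})$, and the condition fails with probability $O(m^{-1})$.

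In the Gaussian class, the covariance matrices have eigenvalues bounded away from zero and infinity. Least squares regression of $X_y$ on $X_x$ and a valid set then has expected error $O(m^{-1/2})$, uniformly over the class.

*Statement 2.* Take $p$ from Theorem 3.3 with distinct effects, and take $\eta$ below its smallest probability. Apply Lemma 4.4 to the pairs $(G_C,p)$. All the divergences are zero.

*Statement 3.* Use the generating procedure from the proof of Theorem 3.3 in $G_C$, with $q=2$ and $\rho=1/2$. Replace $X_x$ by a sign $s$, omit $\iota_y(z_{xy})$ from $W$, and write $\chi_a=(-1)^{z_{ax}}$. For small $\delta>0$, make the following changes.

- Draw $s$ with probability $\frac12\big(1+\delta s\sum_{a_i\notin C}\chi_{a_i}\big)$.
- For $a_i\in C$, draw $z_{a_ix}$ with probability $\frac12(1+\delta s\chi_{a_i})$.
- Let $X_y=1$ with probability $\frac12+\frac12\sum_{i=1}^d2^{-i}(-1)^{W_{a_i}}$.

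Call the resulting law $p_C$. At $\delta=0$, the factorization argument for (3) gives a positive law $p_0$ that does not depend on $C$. Moreover,
$$\frac{p_C}{p_0}=\Big(1+\delta s\sum_{a_i\notin C}\chi_{a_i}\Big)\prod_{a_i\in C}(1+\delta s\chi_{a_i})
=1+\delta s\sum_{i=1}^d\chi_{a_i}+O(\delta^2).$$
The probabilities are thus bounded below uniformly for small $\delta$, and $\operatorname{KL}(p_C\|p_{C'})=O(\delta^4)$.

Under $\operatorname{do}(X_x=s)$, the mean of $\chi_{a_i}$ is $\delta s$ if $a_i\in C$ and zero otherwise. The noise $\zeta$ in (5) is independent of the labels. Each $(-1)^{\zeta_a}$ has mean $\kappa=2^{-L}$, where $L$ is the number of nodes and edges of $H-y$. The effect of changing $s$ from $-1$ to $1$ is therefore
$$\kappa\delta\sum_{a_i\in C}2^{-i}.$$
These $\tau$ values are at least $\kappa\delta2^{-d}$ apart. Apply Lemma 4.4 with $\delta$ a sufficiently small multiple of $m^{-1/4}$.

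*Statement 4.* Choose $T$ with $\tau(K_T)=\sigma$, and direct it towards $y$. Fix $0<\varepsilon<1$. Starting from $g_y=1$, define for each edge $w\to v$ of $T$
$$\gamma_w=\varepsilon g_v,\qquad g_w=\gamma_wg_v.$$
Thus $g_w$ is the product of the coefficients $\gamma$ on the path from $w$ to $y$. Put $b_i=\delta2^{-i}/g_{a_i}$.

For each cell $C$ of $K_T$, apply the ordering of Lemma 3.2 for $K_T$, and use it to orient all of $K$. This ordering directs $T$ towards $y$. Give the tree edges the coefficients $\gamma_w$, give the edge between $x$ and $a_i$ the coefficient $b_i$, and give all other edges the coefficient zero. Use unit error variances. The effect is
$$\sum_{a_i\in C}b_ig_{a_i}=\delta\sum_{a_i\in C}2^{-i},$$
so the $\sigma$ effects are at least $\delta2^{-d}$ apart.

For $v\ne x$, write $r_v=X_v-\sum_{w\to v\text{ in }T}\gamma_wX_w$. The quadratic form of the precision matrix is the sum of the squared structural residuals. Up to terms whose coefficients are $O(\max_i b_i^2)$, it equals
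$$X_x^2+\sum_{v\ne x}r_v^2-2X_x\sum_{i=1}^d b_iX_{a_i}
+2X_x\sum_{a_i\in C}\ \sum_{w\to a_i\text{ in }T}b_i\gamma_wX_w.$$
Only the last term depends on $C$, and in that term $b_i\gamma_w=\varepsilon\delta2^{-i}$.

For fixed $\varepsilon$ and small $\delta$, we have $b_i\le1$ and $b_i^2\le\varepsilon\delta$. The precision matrices then differ by $O(\varepsilon\delta)$, and their eigenvalues are bounded above and below in terms of $n$. The divergences are consequently $O(\varepsilon^2\delta^2)$, with a constant that depends only on $K$.

Take $\delta=c_1/(\varepsilon\sqrt m)$, where $c_1>0$ is small and depends only on $K$. Lemma 4.4 gives
$$\liminf_{m\to\infty}\sqrt m\,R_m(\sigma-1)\ge\frac{c_12^{-d}}{4\sigma\varepsilon}.$$
Let $\varepsilon\to0$, and note that $R_m(\ell)$ is non-increasing in $\ell$. ∎

## 5 Example: the Sachs skeleton

Hu and van der Pas (2025) study the effect of Mek on Erk in the eleven-node protein network of Sachs et al. (2005). In their skeleton, the other neighbours of Mek are PKA, PKC and Raf.

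If PKA is a parent of Mek, the cell is $\{\text{Erk},\text{Akt}\}$, whatever the other orientations are. Otherwise, PKC and Raf are both reached through PKA, and their orientations relative to Mek give four further cells.

| $\partial C$ | $A_C$ |
|---|---|
| {PKA} | {PKA, PKC, Raf, Jnk, P38} |
| ∅ | ∅ |
| {PKC} | {PKC} |
| {Raf} | {Raf} |
| {PKC, Raf} | {PKC, Raf} |

These five of the $512$ possible sets cover every admissible orientation, and no four sets do. The first row applies to the commonly accepted DAG.

## 6 Discussion

The number of cells is the length of a shortest complete list, the largest number of effects compatible with one distribution, and the reciprocal of the best guaranteed probability of validity. It can be as large as $2^d$. Our lower bounds are worst-case statements, and a particular data set may rule out many cells.

The results have three limitations. First, Theorem 3.3 uses large state spaces. For linear Gaussian models, we determine the list length needed for the parametric rate when $\sigma=\tau$, and otherwise only up to a polynomial. Second, Theorem 4.2 concerns arbitrary samples of DAGs, which need not come from a particular score. Third, the sets $A_C$ are chosen for validity and need not have small variance. Example 2.2 shows that insisting on optimal sets can make the list exponentially longer.

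## A Appendix

We use the following theorem of Bankevich and Karpov (2012). A connected graph with at least two nodes, of which $s$ have degree different from two, has a spanning tree with at least $(s-2)/4+2$ leaves. We have not tried to optimize the exponent below.

**Proposition A.1.** *Every skeleton satisfies $\tau\le\sigma^{14}$.*

*Proof.* Assume $\tau\ge2$, and let $\lambda=\max_C|\partial C|\ge1$. Take a cell attaining this maximum. Attach its boundary nodes as leaves to a spanning tree of the cell, and extend the result to a spanning tree $T$ of $H$. Deleting different subsets of these boundary nodes gives different cells of $K_T$. Hence
$$\sigma\ge2^\lambda.\tag{6}$$

Define a connected graph $Q$ on $N\cup\{y\}$. Two nodes are adjacent in $Q$ if they are joined in $H$ by a path with no internal node in $N\cup\{y\}$. For every cell $C$, the set $C\cap V(Q)$ is connected in $Q$, and its outside neighbours in $Q$ are exactly $\partial C$.

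If $S$ is the set of leaves other than $y$ in a spanning tree of $Q$, then $\partial C(S)=S$, so $|S|\le\lambda$. Let $B$ consist of $y$ and the nodes whose degree in $Q$ is not two. The cited theorem gives $|B|\le4\lambda$.

The components of $Q-B$ are paths, which we call *threads*. In a spanning tree of $Q$, at most $|B|-1$ threads keep all their incident edges, and every other thread contains a leaf. There are therefore at most $5\lambda$ threads.

A boundary meets each thread in at most two nodes, because the middle one of three could not be reached from $y$ while avoiding the other two. Define the *type* of a cell to be $\partial C\cap B$ together with the numbers $k_R=|\partial C\cap R|$ for all threads $R$. There are at most $2^{4\lambda}3^{5\lambda}$ types. Fix a cell $C$ of the most frequent type. Since boundaries determine cells,
$$\tau\le2^{4\lambda}3^{5\lambda}\prod_R\binom{|R|}{k_R}.\tag{7}$$

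Remove from $C\cap V(Q)$ all nodes of threads with $k_R>0$, and call the remainder $Z$. It is connected in $Q$. Indeed, a path between two of its nodes that enters a thread must traverse the whole thread, and so cannot stay in $C$ if $k_R>0$. Also, at least $k_R$ ends of $R$ are adjacent to $Z$, since its boundary nodes are reached from $y$ through different ends.

Take a spanning tree of $Q[Z]$. For each thread with $|R|\ge3$ and $k_R=1$, attach $R$ to this tree as one pendant path. For each thread with $|R|\ge3$ and $k_R=2$, attach it as two pendant paths whose sizes differ by at most one.

Replace every edge of the resulting tree by a corresponding path in $H$. If two replacement paths share an internal node, their endpoints form a clique of size at least three in $Q$. No node of a thread with $|R|\ge3$ lies in a triangle. The pendant paths therefore remain pendant after the replacement. Keep these paths, take a spanning tree of the remaining part, and extend the union to a spanning tree $T$ of $H$.

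On each pendant path, we may independently delete any final segment of its nodes in $N$. All these choices give different cells of $K_T$. A thread with $k_R=1$ contributes $|R|+1$ choices. A thread with $k_R=2$ contributes at least $|R|^2/4\ge\frac12\binom{|R|}{2}$ choices. Each omitted thread has $\binom{|R|}{k_R}\le2$. At most $\lambda$ threads have $k_R>0$, so
$$\sigma\ge2^{-\lambda}\prod_R\binom{|R|}{k_R}.$$
Combining this with (6) and (7) gives
$$\tau\le6^{5\lambda}\sigma\le2^{13\lambda}\sigma\le\sigma^{14}.\qquad∎$$
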